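# THE NONCONVEX LOG-BARRIER METHOD WITHOUT STRICT COMPLEMENTARITY: A SHARP THRESHOLD AND UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

We study the log-barrier method near a local minimizer of a $C^2$ program that satisfies MFCQ and, for every multiplier, the standard second-order sufficient condition. Strict complementarity is not assumed. If at most two active constraints have zero multiplier on the whole multiplier set, then the central path exists, is locally unique and converges together with its multipliers. With three such constraints this fails even under LICQ: a $C^\infty$ problem in $\mathbb R^3$ has no central path at all.

With more such constraints, the global barrier minimizers are universal. For quadratic programs with a single KKT point they can form two copies of any nonempty compact real algebraic set. For $C^\infty$ data, any given number of their multipliers can follow an arbitrary continuous curve in a small cube, so the multipliers need not converge. Some quadratic programs have exponentially many local barrier minimizers for every choice of barrier weights. On the other hand, under the above hypotheses, local uniqueness of the stationary point always forces the multipliers to converge.

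*Keywords:* log-barrier method, central path, strict complementarity, Mangasarian–Fromovitz constraint qualification, copositive matrices, universality

*AMS Subject Classification:* 90C30, 90C51, 90C20, 14P25

## 1. INTRODUCTION

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. The log-barrier method replaces the program

$$f(x)\to\min!\quad\text{subject to}\quad x\in G=\{x: g_i(x)\le 0,\ i=1,\dots,m\}\tag{1}$$

by the problems

$$F(x,s)=f(x)-s\sum_{i=1}^m\ln(-g_i(x))\to\min!\quad\text{subject to}\quad x\in G^0=\{x:g_i(x)<0\ \forall i\}\tag{2}$$

with $s\downarrow0$. Put $L(x,y)=f(x)+\sum_i y_ig_i(x)$. A point $x\in G^0$ is stationary for $F(\cdot,s)$ exactly if

$$D_xL(x,y)=0,\qquad y_i=-s/g_i(x),\quad i=1,\dots,m. \tag{3}$$

These $y_i$ are the *barrier multipliers*. A *central path* for a local minimizer $x^*$ of (1) is a continuous function $x(\cdot)$ on some interval $(0,\bar s)$ such that $x(s)$ is stationary for $F(\cdot,s)$ and $x(s)\to x^*$ as $s\downarrow0$.

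Fiacco and McCormick [6] obtained a unique differentiable central path from second-order sufficiency, linear independence of the active gradients (LICQ) and strict complementarity. Wright and Orban [22] and Grossmann, Klatte and Kummer [10] weakened LICQ to the Mangasarian–Fromovitz condition (MFCQ); see also [7]. The multipliers then tend to the analytic center of the multiplier set. Okuno [18] extended this to nonlinear semidefinite programs.

All these theorems use strict complementarity, which the authors of [10] regard as restrictive but are unable to remove. Without it, [22] estimates the distance of barrier minimizers from $x^*$ and studies their direction of approach. To our knowledge it has remained open whether the other hypotheses alone give a central path, its uniqueness, or convergence of its multipliers. Badly behaved paths are known for convex problems with non-isolated solutions [3, 8], but those examples say nothing about a minimizer satisfying second-order sufficiency.

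This paper answers all three questions in the negative and determines how much can be saved.

First we introduce a limit problem built from the first and second derivatives at $x^*$. It shows that existence, uniqueness and convergence survive if strict complementarity fails for at most two constraints (Theorems 1 and 2). It gives an exact criterion for the second-order data to guarantee a unique path with uniformly positive definite barrier Hessian. It also shows, by a topological argument, that uniqueness of the stationary point implies convergence of the multipliers.

Next we prove that the number two is sharp. A $C^\infty$ problem with three bound constraints, satisfying LICQ and second-order sufficiency, has no central path (Theorem 3). Nonuniqueness cannot be repaired by weighting the logarithms (Theorem 4).

Finally we show that the global barrier minimizers can realize any nonempty compact real algebraic set, doubled, for quadratic programs (Theorem 5). For $C^\infty$ data they, and their multipliers, can realize arbitrary closed families of sets (Theorem 6). In all the examples the stationary points near $x^*$ still tend to $x^*$. What breaks down is the path and the dual limit.

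Several ideas come from elsewhere. The scale $\sqrt s$ appears in [22] and, for monotone complementarity problems, in [17]. Theorem 3 exploits the classical hysteresis loop around a cusp. Theorem 5 is in the spirit of Mnëv's universality theorem [16], and the encoding of polynomial equations by additions and inversions follows [1]. For a quadratic form on the orthant, (3) is the diagonal scaling problem for a symmetric matrix. Such scalings exist for strictly copositive matrices [15], their uniqueness is discussed in [12], and their existence for general matrices is NP-hard to decide [13].

Our hypotheses are those of [10], with strict complementarity deleted.

**(A1)** $x^*$ is a local minimizer of (1), and $I_0=\{i:g_i(x^*)=0\}$ is nonempty.

**(A2)** MFCQ holds: some $\bar u$ satisfies $\nabla g_i(x^*)^T\bar u<0$ for all $i\in I_0$.

The set $Y^*\subset\mathbb R^m$ of Lagrange multipliers at $x^*$ is then a nonempty polytope. Write $H(y)=D^2_xL(x^*,y)$ and

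$$U^*=\{u:\nabla f(x^*)^Tu=0,\ \nabla g_i(x^*)^Tu\le0\ \ \forall i\in I_0\}.$$

**(A3)** $u^TH(y)u>0$ for all $y\in Y^*$ and all $u\in U^*\setminus\{0\}$ (cf. Robinson [19]).

Let $I_1$ be the set of inactive indices, and put

$$B=\{i\in I_0: y_i>0\text{ for some }y\in Y^*\},\qquad N=I_0\setminus B .$$

The constraints in $N$ are called *weakly active*. Strict complementarity means $N=\emptyset$. We write $G^\varepsilon=\{x\in G^0:\|x-x^*\|<\varepsilon\}$.

A quadratic form is *strictly copositive* if it is positive on $\mathbb R^n_+\setminus\{0\}$. Most of our examples have the form

$$f(x)\to\min!\quad\text{subject to}\quad x\ge0,\tag{4}$$

with $\nabla f(0)=0$ and $\nabla^2f(0)$ strictly copositive. For such a problem, LICQ and (A1)–(A3) hold at $x^*=0$, and all constraints are weakly active.

## 2. LOCALLY QUADRATIC PROBLEMS

In this section and the next we assume (A1)–(A3) and normalize $x^*=0$, $f(0)=0$. Put

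$$a_i=\nabla g_i(0),\qquad T=\{u:a_i^Tu=0\ \ \forall i\in B\}.$$

Since $Y^*$ is convex, we can fix $y^0\in Y^*$ with $y_i^0>0$ for all $i\in B$. It follows that $\nabla f(0)\in T^\perp$ and

$$U^*=\{u\in T:a_i^Tu\le0\ \ \forall i\in N\}.$$

A solvable linear program and its dual have a strictly complementary pair of solutions [9]. Applied to $\min\{\nabla f(0)^Tu:a_i^Tu\le0,\ i\in I_0\}$, this gives

$$\hat u\in T\quad\text{with}\quad a_i^T\hat u<0\quad\forall i\in N.\tag{5}$$

For $z=(u,w)\in T\times T^\perp$ define

$$q_0(z)=\nabla f(0)^Tw+\tfrac12u^T\nabla^2f(0)u,\qquad q_i(z)=a_i^Tw+\tfrac12u^T\nabla^2g_i(0)u\quad(i\in B).$$

The limit problem is

$$\Phi(z)=q_0(z)-\sum_{i\in B}\ln(-q_i(z))-\sum_{i\in N}\ln(-a_i^Tu)\to\min!\tag{6}$$

on the open set $D$ where all arguments of the logarithms are positive. For $z\in D$ let $y_i(z)=-1/q_i(z)$ if $i\in B$, and $y_i(z)=0$ otherwise. Note that

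$$q_0(z)+\sum_{i\in B}y_iq_i(z)=\tfrac12u^TH(y)u\qquad\forall y\in Y^*.\tag{7}$$

**Lemma 1.** The set $D$ is nonempty and connected, and the sublevel sets of $\Phi$ are compact. Let $z=(u,w)$ be a critical point of $\Phi$. Then $y=y(z)$ belongs to $Y^*$. For $(h,k)\in T\times T^\perp$ and $\rho_i=a_i^Th/a_i^Tu$ one has

$$u^TH(y)h=\sum_{i\in N}\rho_i,\tag{8}$$

$$\nabla^2\Phi(z)[(h,k)]^2=h^TH(y)h+\sum_{i\in N}\rho_i^2+\sum_{i\in B}y_i^2\big(a_i^Tk+u^T\nabla^2g_i(0)h\big)^2.\tag{9}$$

*Proof.* The set $\{u\in T:a_i^Tu<0\ \forall i\in N\}$ is convex, and nonempty by (5). Over each of its points the fiber of $D$ is convex. The fiber is also nonempty, since it contains all large multiples of the $T^\perp$-component of $\bar u$. Hence the open set $D$ is nonempty and connected.

By (7),

$$\Phi(z)=\tfrac12u^TH(y^0)u+\sum_{i\in B}\big(y_i^0|q_i(z)|-\ln|q_i(z)|\big)-\sum_{i\in N}\ln|a_i^Tu| .$$

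By (A3) the first term is at least $c\|u\|^2$ on $D$, with $c>0$. So $u$ is bounded on a sublevel set. There, each $|q_i|$ stays in a compact subset of $(0,\infty)$, and each $|a_i^Tu|$, $i\in N$, is bounded away from zero. Thus $a_i^Tw$ is bounded for $i\in B$, and so is $w\in T^\perp$. This proves compactness.

The vector $\nabla f(0)+\sum_{i\in B}y_ia_i$ lies in $T^\perp$ and equals $\nabla_w\Phi(z)=0$. Hence $y\in Y^*$. Equation (8) is $\nabla_u\Phi(z)=0$, and (9) follows by differentiating twice. □

**Theorem 1.** If $|N|\le2$, then $\Phi$ has exactly one critical point, and $\nabla^2\Phi$ is positive definite there.

*Proof.* Let $z=(u,w)$ be a critical point and $H=H(y(z))$. We claim that

$$h^THh+\sum_{i\in N}\rho_i^2>0\qquad\forall h\in T\setminus\{0\}.\tag{10}$$

If $N=\emptyset$, then $T=U^*$ and (10) follows from (A3). Otherwise number the weakly active constraints so that $\rho_1$ is the smallest $\rho_i$, and put $h'=h-\rho_1u$. Then $a_i^Th'=(\rho_i-\rho_1)a_i^Tu\le0$ for $i\in N$, so $h'\in U^*$. By (8), $u^THu=|N|$ and $u^THh=\sum_{i\in N}\rho_i$. The left side of (10) therefore equals

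$$h'^THh'+2\rho_1^2\quad\text{if }|N|=1,\qquad\qquad h'^THh'+(\rho_1+\rho_2)^2\quad\text{if }|N|=2 .$$

Both expressions are nonnegative by (A3). If the relevant one vanishes, then $h'=0$, so all $\rho_i$ coincide. They are then zero, and $h=0$. This proves (10).

For $h=0$ and $k\ne0$ the last sum in (9) is positive. So $\nabla^2\Phi$ is positive definite at every critical point. Each trajectory of $-\nabla\Phi$ stays in a compact set and converges to one of these isolated local minimizers. Their basins of attraction are open and partition the connected set $D$. Hence there is exactly one. □

**Remark 1.** By (7), the multiplier $y(z)$ at a critical point $z=(u,w)$ is the unique solution of

$$\sum_{i\in B}\ln y_i+\tfrac12u^TH(y)u\to\max!\quad\text{subject to}\quad y\in Y^*.$$

If $N=\emptyset$, then (8) and (A3) give $u=0$, and we recover the analytic center of [10, 22]. If $N\neq\emptyset$, then $u\ne0$, and second derivatives enter the selection.

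**Remark 2.** Inequality (10) also holds for any $N$ if every $H(y)$, $y\in Y^*$, is positive semidefinite on $T$, because $\rho=0$ implies $h\in U^*$. The examples in Sections 4 and 5 are therefore necessarily nonconvex.

## 3. THE NONLINEAR PROBLEM

We now transfer information from $\Phi$ to the barrier function. The result is the following.

**Theorem 2.** Let (A1)–(A3) hold. There is $\varepsilon>0$ such that $F(\cdot,s)$ attains its minimum on $G^\varepsilon$ for small $s$, and the following statements are true.

(i) Suppose that $\Phi$ has exactly one critical point $z^*=(u^*,w^*)$ and that $\nabla^2\Phi(z^*)$ is positive definite. This holds in particular if $|N|\le2$. Then, for small $s$, the function $F(\cdot,s)$ has exactly one stationary point $x(s)$ in $G^\varepsilon$. The Hessian $\nabla^2F(x(s),s)$ is uniformly positive definite, $x(\cdot)$ is continuously differentiable, and

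$$x(s)=x^*+\sqrt s\,u^*+o(\sqrt s),\qquad y(s)\to y(z^*).\tag{11}$$

(ii) Conversely, suppose that local uniqueness and uniform positive definiteness hold for every $C^2$ objective having the same gradient and Hessian at $x^*$ as $f$. Then $\Phi$ satisfies the hypothesis of (i).

(iii) Suppose that $F(\cdot,s_k)$ has only one stationary point in $G^\varepsilon$ for some sequence $s_k\downarrow0$. Then $\Phi$ has exactly one global minimizer $z^*$, and (11) holds for every choice of global minimizers $x(s)$ of $F(\cdot,s)$ on $G^\varepsilon$.

The proof rests on two lemmata. For given $s$ we use the coordinates $z=(u,w)\in T\times T^\perp$ defined by $x=\sqrt s\,u+sw$, and put

$$\Phi_s(z)=\frac{F(x,s)}s+\Big(|B|+\frac{|N|}2\Big)\ln s+\sum_{i\in I_1}\ln(-g_i(0)).$$

The Hessians are related by

$$\nabla^2F(x,s)[h+\sqrt s\,k]^2=\nabla^2\Phi_s(z)[(h,k)]^2 .\tag{12}$$

**Lemma 2.** As $s\downarrow0$, the functions $\Phi_s$ converge to $\Phi$ together with their first and second derivatives, uniformly on compact subsets of $D$. On such sets the quotients $-s/g_i(x)$ converge uniformly to $y_i(z)$.

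*Proof.* Let $\varphi\in C^2$ satisfy $\varphi(0)=0$ and $\nabla\varphi(0)\in T^\perp$. By Taylor's formula,

$$s^{-1}\varphi(\sqrt s\,u+sw)\to\nabla\varphi(0)^Tw+\tfrac12u^T\nabla^2\varphi(0)u$$

in $C^2$ on bounded sets. This applies to $f$ and to $g_i$, $i\in B$. In the same sense, $g_i(x)/\sqrt s\to a_i^Tu$ for $i\in N$, and $g_i(x)\to g_i(0)$ for $i\in I_1$. Both assertions follow. □

**Lemma 3.** There are $\varepsilon,\bar s>0$ and a compact set $C\subset D$ such that, for $0<s<\bar s$, the function $F(\cdot,s)$ attains its minimum on $G^\varepsilon$ and every stationary point in $G^\varepsilon$ has its coordinates $z$ in $C$.

*Proof.* *Part 1.* Consider a sequence of pairs $(x,s)\to(0,0)$ such that $x$ is stationary for $F(\cdot,s)$; we suppress the sequence index. We show that, along a subsequence, the coordinates $z$ converge to a point of $D$.

The barrier multipliers satisfy $y_i=O(s)$ for $i\in I_1$. Multiplying (3) by $\bar u$ shows that the others are bounded. So we may assume $y\to\bar y\in Y^*$. Put $\tau=\|x\|$. For $i\in I_0$, Taylor's formula gives

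$$\nabla g_i(x)^Tx=g_i(x)+\tfrac12x^T\nabla^2g_i(0)x+o(\tau^2).$$

Using $\nabla f(0)=-\sum_{i\in B}y_i^0a_i$, it also gives

$$\nabla f(x)^Tx=\sum_{i\in B}y_i^0\Big(|g_i(x)|+\tfrac12x^T\nabla^2g_i(0)x\Big)+x^T\nabla^2f(0)x+o(\tau^2).$$

Insert both into $D_xL(x,y)^Tx=0$ and use $y_ig_i(x)=-s$. This yields

$$\sum_{i\in B}y_i^0|g_i(x)|+x^TH\Big(\frac{\bar y+y^0}2\Big)x=|I_0|\,s+o(\tau^2+s).\tag{13}$$

Suppose that $\tau^2/s\to\infty$ and $x/\tau\to v$ along a subsequence. Feasibility gives $a_i^Tv\le0$ for $i\in I_0$. If $\bar y_i>0$, then $g_i(x)=O(s)=o(\tau)$, so $a_i^Tv=0$. Hence $\nabla f(0)^Tv=0$ and $v\in U^*$. Dividing (13) by $\tau^2$ contradicts (A3).

Thus $\tau=O(\sqrt s)$, and (13) gives $g_i(x)=O(s)$ for $i\in B$. Consequently $a_i^Tx=O(s)$ for $i\in B$, and $z$ is bounded.

Since $y$ is bounded, $g_i(x)\le-cs$ for $i\in B$, with some $c>0$. Next multiply (3) by the vector $\hat u$ of (5). As $\nabla f(0)$ and the $a_i$, $i\in B$, are orthogonal to $\hat u$, we get

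$$\sum_{i\in N}y_i\big(|a_i^T\hat u|+o(1)\big)=O(\sqrt s).$$

Hence $g_i(x)\le-c\sqrt s$ for $i\in N$, after decreasing $c$. So every cluster point of $z$ lies in $D$.

*Part 2.* Exhaust $D$ by compact sets $C_j\subset\operatorname{int}C_{j+1}$. If the assertion on stationary points failed with $\varepsilon=\bar s=1/j$ and $C=C_j$ for every $j$, we would obtain a sequence contradicting Part 1. So it holds for some $j$, and it remains true when $\varepsilon$ and $\bar s$ are decreased.

By (A3), $x^*$ is a strict local minimizer. Decrease $\varepsilon$ so that $f>0$ on $G\cap\{0<\|x\|\le\varepsilon\}$. The function $F(\cdot,s)$ attains its minimum on $G^0\cap\{\|x\|\le\varepsilon\}$. For small $s$ it is bounded below by a positive constant on the sphere $\|x\|=\varepsilon$, whereas $F(s\bar u,s)\to0$. So the minimum is attained in $G^\varepsilon$. □

*Completing the proof of Theorem 2.* By Lemmata 2 and 3, the coordinates of stationary points cluster only at critical points of $\Phi$ as $s\downarrow0$. Those of global minimizers cluster only at global minimizers of $\Phi$. Moreover, $C^2$ convergence shows that a nondegenerate critical point of $\Phi$ has a neighborhood containing exactly one critical point of $\Phi_s$ for all small $s$.

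*Part (i).* These facts give uniqueness and (11). Uniform positive definiteness follows from (12). The implicit function theorem, applied to $\nabla F(x,s)=0$, gives continuous differentiability. The case $|N|\le2$ is Theorem 1.

*Part (ii).* Apply the assumption to $f$ itself, and let $z^*$ be a cluster point of the coordinates of $x(s)$. By (12), $\nabla^2\Phi(z^*)[(h,k)]^2\ge c\|h\|^2$ with $c>0$. By (9), this form is also positive for $h=0$, $k\neq0$. So it is positive definite.

Suppose that $(u^0,w^0)\ne z^*$ is another critical point. Theorem 1 gives $N\ne\emptyset$, so $u^0\ne0$. The Hessian of $\Phi(u^0,\cdot)$ at $w^0$ is positive definite. Hence there are $w_s\to w^0$ with $\nabla_w\Phi_s(u^0,w_s)=0$.

Put $s_k=16^{-k}$, $x^k=\sqrt{s_k}\,u^0+s_kw_{s_k}$ and $r_k=\|x^k\|/2$. Then

$$b_k=\nabla F(x^k,s_k)=\sqrt{s_k}\,\nabla_u\Phi_{s_k}(u^0,w_{s_k})=o(r_k).$$

For $k\geq k_0$ the balls with centers $x^k$ and radii $r_k$ are disjoint. Take a smooth $\chi$ that is supported in the unit ball and equals $1$ near $0$, and set

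$$\tilde f(x)=f(x)-\sum_{k\ge k_0}\chi\big((x-x^k)/r_k\big)\,b_k^T(x-x^k).$$

The derivatives of order $j\le2$ of the $k$-th term are $o(r_k^{2-j})$. So $\tilde f$ is $C^2$ and has the same gradient and Hessian at $0$ as $f$. Its barrier function with parameter $s_k$ is stationary at $x^k$. It is also stationary at a point with coordinates near $z^*$, because $\tilde f$ has the same limit problem. This contradicts uniqueness.

*Part (iii).* Let $M$ be the set of global minimizers of $\Phi$, and $\mu=\min\Phi$. The set $M$ is compact and real-analytic. We use two classical facts on such sets. They are triangulable [14], hence retracts of a neighborhood. They also carry a fundamental class modulo 2, so that $H_{\dim M}(M;\mathbb Z_2)\ne0$ [4].

Choose an open set $W\supset M$ that retracts onto $M$, and $c>0$ with $\Omega=\{\Phi\le\mu+c\}\subset W$. For large $k$ we have $|\Phi_{s_k}-\Phi|<c/3$ on $\Omega$. The compact set

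$$S=\{z\in\Omega:\Phi_{s_k}(z)\le\mu+c/2\}$$

then contains $M$, lies in the interior of $\Omega$, and is invariant under the flow of $-\nabla\Phi_{s_k}$.

By assumption, $\Phi_{s_k}$ has only one critical point in $S$, which is its unique minimizer there. In finite time the flow therefore carries all of $S$ into a small ball about this point, contained in $W$. So the inclusion $M\to W$ is null-homotopic. Composing with the retraction shows that $M$ is contractible. The second fact forces $\dim M=0$, so $M$ is a single point. Now (11) follows from Lemmata 2 and 3. □

## 4. FAILURE OF EXISTENCE AND UNIQUENESS

We first show that Theorem 2 (i) does not extend to three weakly active constraints. For $t\ne0$ put

$$\eta(t)=e^{-1/t^2},\qquad\alpha(t)=\eta(t)\cos(2/t),\qquad\beta(t)=\eta(t)^2\sin^3(1/t),$$

and let $\alpha(0)=\beta(0)=0$. Both $\alpha$ and $\beta$ are $C^\infty$, and all their derivatives vanish at $0$.

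**Theorem 3.** Consider problem (4) in $\mathbb R^3$ with

$$f(x)=\tfrac12\big(x_1+x_2-2x_3-\alpha(x_3)\big)^2+x_1x_2+\tfrac12x_3^2-\beta(x_3)(x_1-x_2).$$

Then LICQ and (A1)–(A3) hold at $x^*=0$, but:

(i) there is no central path for $x^*$;

(ii) no connected subset of $\{x\in G^0: x\text{ is a local minimizer of }F(\cdot,s)\text{ for some }s>0\}$ has $x^*$ in its closure.

*Proof.* We have $\nabla f(0)=0$. The quadratic part $\frac12(x_1+x_2-2x_3)^2+x_1x_2+\frac12x_3^2$ is strictly copositive, so the hypotheses hold. Write

$$t=x_3,\qquad\sigma=x_1+x_2,\qquad d=x_1-x_2,\qquad r=\sigma-2t-\alpha(t).$$

The first two stationarity equations are $x_1(r-\beta)+x_1x_2=s$ and $x_2(r+\beta)+x_1x_2=s$. Together with the third they imply

$$rd=\beta(t)\sigma,\qquad s=x_1x_2\Big(1+\frac{2r}\sigma\Big),\qquad s=t^2-t(2+\alpha'(t))r-t\beta'(t)d.\tag{14}$$

For a large integer $j$ define $b<c<a$ by

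$$1/a=2j\pi+\pi/2,\qquad1/c=2j\pi+\pi,\qquad1/b=2j\pi+3\pi/2 .$$

On $[b,a]$ we have $2+\alpha'>0$ and $4t|\beta'|<\eta$, and $c$ is the only zero of $\beta$. Further,

$$\beta(a)>0>\beta(b),\qquad\beta'(c)=0,\qquad\alpha(c)>0,\qquad\alpha=-\eta\ \text{ at }a\text{ and }b.$$

We record three properties of stationary points with $t\in[b,a]$.

(P1) *If $t=a$, then $r>0$ and $d>0$. If $t=b$, then $r>0$ and $d<0$.*

Indeed, suppose $r\le0$ at one of these values of $t$. Then $0<\sigma\le2t-\eta$. The second equation in (14) gives $s\le\sigma^2/4\le t^2-t\eta/2$. The third gives $s\ge t^2-2t^2|\beta'|>t^2-t\eta/2$, a contradiction. So $r>0$, and the first equation determines the sign of $d$.

(P2) *If $r=0$, then $s=c^2$.*

The first equation gives $t=c$, and the third gives the claim.

(P3) *If $d=0$, then $r<0$ and $x$ is not a local minimizer of $F(\cdot,s)$.*

Again $t=c$. If $r\ge0$, then $\sigma>2t$, so the second equation gives $s>t^2$, while the third gives $s\le t^2$. Hence $r<0$. The second derivative of $F(\cdot,s)$ in the direction $(1,-1,0)$ is $-2+2s/x_1^2=4r/\sigma<0$.

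Now suppose that a central path exists. Its third component is positive and continuous and tends to $0$. For large $j$ there is therefore a compact interval of parameters $s$ on which $t$ stays in $[b,a]$ and takes the values $a$ and $b$ at the two ends.

Start from the end where $t=a$. By (P1), $d>0$ and $r>0$ there, and $d$ is negative at the other end. At the first zero of $d$ we have $r<0$ by (P3). So there is an earlier parameter value with $r=0$ and $d>0$. Starting from the other end, we find a parameter value with $r=0$ and $d<0$. By (P2) both values equal $c^2$, which is impossible. This proves (i).

Let $Z$ be a subset of the set in (ii) with $0$ in its closure. For large $j$ it contains points with $t>a$ and points with $t<b$. By (P1) and (P3), the closed sets

$$\{t\ge a\}\cup\{b\le t\le a,\ d\ge0\}\qquad\text{and}\qquad\{t\le b\}\cup\{b\le t\le a,\ d\le0\}$$

split $Z$ into two disjoint nonempty parts. So $Z$ is not connected. □

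**Remark 3.** A method that follows local minimizers in this example must jump infinitely often. The non-analytic terms are essential. For real-analytic data, the global minimizers on $G^\varepsilon$ form a family definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Definable choice and the monotonicity theorem [5] then produce a central path.

Nonuniqueness, in contrast, can be forced by the second-order data alone, for all barrier weights at once. The form used below is a perturbed copositive form with cyclically arranged zeros; such forms are studied in [11].

**Theorem 4.** For every $k\ge1$ there is a strictly copositive form $Q$ on $\mathbb R^{6k}$ with the following property. Let $f\in C^2$ satisfy $f(x)=Q(x)+o(\|x\|^2)$, and let $\omega_1,\dots,\omega_{6k}$ be any positive weights. Then, for all small $s$, the function $f(x)-s\sum_i\omega_i\ln x_i$ has at least $2^k$ local minimizers of norm $O(\sqrt s)$.

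*Proof.* *Part 1: $k=1$.* Let $n_1,\dots,n_6\in\mathbb R^2$ be the unit vectors at angles $i\pi/3$, and let $\Delta$ be the standard simplex in $\mathbb R^6$. The points with coordinates $x_i=(1-n_i^T\zeta)/6$, $\zeta\in\mathbb R^2$, form an affine plane $\Pi$. On $\Pi$ the parameter is recovered by the linear map $\zeta(x)=-2\sum_ix_in_i$.

The set $\Pi\cap\Delta$ is a hexagon. On it $\|\zeta\|^2\le4/3$, with equality only at the vertices $v^1,\dots,v^6$. At $v^j$ the coordinates in a pair $S_j$ of cyclically adjacent indices vanish, and the other four are at least $1/6$.

Fix disjoint, relatively open neighborhoods $\Delta_j$ of $v^j$ in $\Delta$, and put $\Delta'=\Delta\setminus\bigcup_j\Delta_j$. Choose $c>0$ with $4/3-\|\zeta\|^2\ge2c$ on $\Pi\cap\Delta'$. Then choose $\delta\in(0,1)$ so small that

$$x^j=(1-\delta)v^j+\tfrac\delta6(1,\dots,1)\in\Delta_j\quad\forall j,\qquad\ln12+\tfrac1{10}\ln\delta<\tfrac12\ln c .$$

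Define

$$Q(x)=\Big(\frac43+\delta\Big)\Big(\sum_ix_i\Big)^2-\|\zeta(x)\|^2+R\operatorname{dist}(x,\operatorname{span}\Pi)^2 .$$

By compactness, $Q>0$ on $\Delta$ and $Q\ge c$ on $\Delta'$ if $R$ is large. Also $Q(x^j)\le4\delta$.

Let $\Phi_\omega(u)=Q(u)-\sum_i\omega_i\ln u_i$ on the open orthant. Its sublevel sets are compact. After rescaling we may assume $\sum_i\omega_i=1$. The minimum of $\Phi_\omega$ along the ray through $x\in\Delta$ is, up to an additive constant,

$$\Psi(x)=\tfrac12\ln Q(x)-\sum_i\omega_i\ln x_i .$$

On the relative boundary of $\Delta_j$ we have $\Psi\ge\frac12\ln c$. The six numbers $\omega(S_j)=\sum_{i\in S_j}\omega_i$ add up to $2$, so at least two of them are at most $2/5$. For such $j$,

$$\Psi(x^j)\le\tfrac12\ln(4\delta)+\ln6-\tfrac25\ln\delta<\tfrac12\ln c .$$

Intersect a suitable sublevel set of $\Phi_\omega$ with the cones over these two sets $\Delta_j$. This gives two disjoint compact subsets of the open orthant. On each of them, the minimum of $\Phi_\omega$ is smaller than its minimum on the boundary.

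*Part 2.* For general $k$, add $k$ copies of $Q$ in separate variables. Products of the above sets give $2^k$ disjoint compact sets with the same property. Under $x=\sqrt s\,u$, the weighted barrier function divided by $s$ converges to $\Phi_\omega$ uniformly on these sets, up to additive constants. For small $s$, each of them therefore contains a local minimizer in its interior. □

## 5. UNIVERSALITY

All constructions in this section start from one family of quadratic forms. Let $n=2k+1$ and $x=(x_0,x_1,x_1',\dots,x_k,x_k')$. Let $Ax=0$ be a system of homogeneous linear equations, one of which is

$$\sum_{j=1}^k(x_j+x_j')=Kx_0 .\tag{15}$$

Put

$$Q_A(x)=\tfrac12x_0^2+\sum_{j=1}^kx_jx_j'+\tfrac12\|Ax\|^2,\qquad M_A=\{x>0:\ x_0=1,\ x_jx_j'=1\ \forall j,\ Ax=0\}.$$

**Lemma 4.** The form $Q_A$ is strictly copositive, and $0$ is the only KKT point of (4) with $f=Q_A$. For this problem, $F(\cdot,s)$ attains its minimum on $G^0$, and

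$$F(x,s)\ge\tfrac n2(s-s\ln s),$$

with equality exactly for $x\in\sqrt s\,M_A$.

*Proof.* If $x\ge0$ and $Q_A(x)=0$, then $x_0=0$ and $Ax=0$, so $x=0$ by (15). Thus $Q_A$ is strictly copositive, and $F(\cdot,s)$ has compact sublevel sets. A KKT point satisfies $2Q_A(x)=x^T\nabla Q_A(x)=0$, so it is $0$. Finally,

$$\frac{F(\sqrt s\,u,s)}s+\frac n2\ln s=\Big(\frac{u_0^2}2-\ln u_0\Big)+\sum_{j=1}^k\big(u_ju_j'-\ln(u_ju_j')\big)+\frac12\|Au\|^2 .$$

The terms on the right are at least $\frac12$, $1$ and $0$, respectively. All these bounds are attained exactly when $u\in M_A$. □

For example, $k=1$ and the single equation (15) with $K=3$ give a quadratic program in $\mathbb R^3$ with two central paths of global minimizers. So three weakly active constraints already destroy uniqueness for quadratic programs.

**Theorem 5.** Let $V\subset\mathbb R^d$ be a nonempty compact real algebraic set. There is a strictly copositive form $Q$ with the following property. For problem (4) with $f=Q$ and every $s>0$, the set of global minimizers of $F(\cdot,s)$ is $\sqrt s\,(M_+\cup M_-)$. Here $M_+$ and $M_-$ are disjoint compact sets, and one linear map sends each of them bijectively onto $V$, with real-analytic inverse.

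*Proof.* By adjoining monomials as new coordinates, we may assume that $V$ is defined by equations of degree at most two in $\zeta\in\mathbb R^d$.

Let $\ell_1,\dots,\ell_J$ be positive multiples of the linear forms $\zeta_i$ (listed first) and $\zeta_i+\zeta_l$, $i<l$. Scale them so that $|\ell_j|\le\frac12$ on $V$. Every polynomial of degree at most two is a linear combination of $1$, the $\zeta_i$ and the $\ell_j^2$.

We use the variable $x_0$, three pairs $(p_j,p_j')$, $(q_j,q_j')$, $(r_j,r_j')$ for each $j\leq J$, and one further pair $(\sigma,\sigma')$. Define the linear map $\zeta(x)$ by $\ell_j(\zeta(x))=p_j-x_0$ for $j\le d$. The system $Ax=0$ consists of three groups of equations:

(a) $p_j=x_0+\ell_j(\zeta(x))$, $\ q_j=x_0-\ell_j(\zeta(x))$ and $r_j'=p_j'+q_j'$, for all $j$;

(b) the equations of $V$, with $1$, $\zeta$ and $\ell_j^2$ replaced by $x_0$, $\zeta(x)$ and $x_0-2r_j$;

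(c) equation (15), with $K=8J+3$.

Suppose that $x_0=1$ and that every pair has product $1$. Then (a) expresses all variables except $\sigma,\sigma'$ through $\zeta=\zeta(x)$. In particular,

$$r_j=\Big(\frac1{1+\ell_j}+\frac1{1-\ell_j}\Big)^{-1}=\frac{1-\ell_j^2}2 .$$

So (b) says precisely that $\zeta\in V$.

Conversely, for $\zeta\in V$ the six variables with index $j$ are positive, and their sum is at most $2+\frac{16}3+\frac12<8$. Hence (c) prescribes a value $\sigma+\sigma'>3$. Together with $\sigma\sigma'=1$ this has exactly two solutions, one with $\sigma>1$ and one with $\sigma<1$. Both depend analytically on $\zeta$. Thus $M_A=M_+\cup M_-$, and Lemma 4 applies. □

Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set, by the Nash–Tognoli theorem [2]. So every such manifold occurs, twice, as the set of global barrier minimizers of a quadratic program satisfying LICQ and second-order sufficiency.

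The construction also shows that a barrier problem can be hard although the original problem is trivial.

**Corollary 1.** For rational forms $Q$ on $\mathbb R^n$ that are guaranteed to be strictly copositive, it is $\exists\mathbb R$-hard, and in particular NP-hard, to decide whether $\min_{x>0}\big(Q(x)-\sum_i\ln x_i\big)\le n/2$.

*Proof.* It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [20]. With one slack variable, this asks whether a set $V$, given by quadratic equations and contained in the unit sphere, is nonempty. The above construction, with the scaling factor $1/4$ in every $\ell_j$, takes polynomial time. It gives $M_A\ne\emptyset$ exactly if $V\ne\emptyset$. Now use Lemma 4 with $s=1$. □

For smooth data the dependence on $s$ can be prescribed as well. By a *closed family* in a cube $J\subset\mathbb R^d$ we mean a relatively closed set $\mathcal K\subset J\times(0,1]$ whose sections $K_s=\{\zeta:(\zeta,s)\in\mathcal K\}$ are all nonempty.

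**Theorem 6.** Let $d\ge1$.

(i) For every closed family in $[-1,1]^d$ there is a $C^\infty$ problem (4) in $\mathbb R^{2d+3}$, satisfying LICQ and (A1)–(A3) at $0$, with the following property. For each $s\in(0,1]$, the map

$$x\mapsto\big((x_j-2x_0)/\sqrt s\big)_{j=1}^d$$

is a homeomorphism from the set of global minimizers of $F(\cdot,s)$ onto $K_s$.

(ii) There is $\delta>0$, depending only on $d$, such that for every closed family in $[\frac12-\delta,\frac12+\delta]^d$ there is a $C^\infty$ problem (1), satisfying (A1)–(A3) at $0$, with the following property. For each $s\in(0,1]$, the first $d$ barrier multipliers map the set of global minimizers of $F(\cdot,s)$ homeomorphically onto $K_s$.

In both cases the global minimizers have norm $O(\sqrt s)$.

*Proof.* *Part (i).* Take $k=d+1$, and let $Ax=0$ be the single equation (15) with $K=4d+3$. For $\zeta\in[-1,1]^d$ define $\iota(\zeta)\in M_A$ as follows. Put $x_0=1$, and $x_j=2+\zeta_j$, $x_j'=1/x_j$ for $j\le d$. Since $x_j+x_j'\le10/3$, equation (15) prescribes a value $x_k+x_k'>2$. Take the solution with $x_kx_k'=1$ and $x_k>1$. The map $\iota$ is continuous, so the set

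$$E=\{0\}\cup\{\sqrt s\,\iota(\zeta):(\zeta,s)\in\mathcal K\}$$

is compact.

Every closed subset of $\mathbb R^n$ is the zero set of a $C^\infty$ function [21]. Choose such a function $P$ for $E$, and put $f=Q_A+P^4$. Then $f$ has the same gradient and Hessian at $0$ as $Q_A$.

The lower bound of Lemma 4 remains valid for $f$. It is attained exactly on $\sqrt s\,M_A\cap E$. Because $x_0=\sqrt s$ on $\sqrt s\,M_A$, this intersection is $\sqrt s\,\iota(K_s)$, which is nonempty. This proves (i).

*Part (ii).* We attach constraints that record a coordinate as a multiplier without changing the minimizers. For a real number $\ell$ consider

$$(p+p')^2+w\to\min!\quad\text{subject to}\quad p'\ell-w\le0,\quad-p\ell-w\le0,\quad p\ge0,\quad p'\ge0.\tag{16}$$

The slacks $\xi=w-p'\ell$ and $\xi'=w+p\ell$ satisfy $p\xi+p'\xi'=(p+p')w$. Hence, at strictly feasible points, $w>0$ and

$$p\,p'\xi\,\xi'\le(p+p')^2w^2/4.$$

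So the barrier function of (16) is at least

$$(p+p')^2-2s\ln(p+p')+w-2s\ln w+s\ln4 ,$$

with equality exactly if $p\xi=p'\xi'$. This lower bound does not involve $\ell$. It is smallest exactly for $p+p'=\sqrt s$ and $w=2s$.

These three conditions have exactly one solution, namely

$$p=\sqrt s\,y,\quad p'=\sqrt s\,(1-y),\quad w=2s,\qquad\text{where}\quad\frac1{1-y}-\frac1y=\frac\ell{\sqrt s},\quad0<y<1.\tag{17}$$

At this point $\xi=s/y$, so $y$ is the barrier multiplier of the first constraint. The optimal barrier value is independent of $\ell$.

Now take a problem from part (i), with variable $x\geq0$ and objective $f$. Put $\ell_j(x)=\theta(x_j-2x_0)$ for $j\le d$, where $\theta>0$ is so small that $\sum_j\ell_j^2\le Q_A$ on the orthant. For each $j$ add a copy of (16) with $\ell=\ell_j(x)$, and add up the objectives. List the $d$ constraints $p_j'\ell_j(x)-w_j\le0$ first.

At the origin, MFCQ holds with the all-ones direction. The multipliers of the first two constraints of the $j$-th copy are $y_j$ and $1-y_j$, with arbitrary $y_j\in[0,1]$. All other multipliers vanish. The critical cone is $\{w=0,\ x\ge0,\ p\ge0,\ p'\ge0\}$. On it, half the Hessian form of the Lagrangian is

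$$Q_A(x)+\sum_j\Big((p_j+p_j')^2+\big(y_jp_j'-(1-y_j)p_j\big)\ell_j(x)\Big)\ \ge\ \tfrac12Q_A(x)+\tfrac12\sum_j(p_j+p_j')^2 .$$

So (A1)–(A3) hold.

The global barrier minimizers of the enlarged problem are those of part (i), completed by (17). Their multipliers satisfy

$$\frac1{1-y_j}-\frac1{y_j}=\theta\zeta_j,\qquad\zeta_j=\frac{x_j-2x_0}{\sqrt s}.$$

This relation is a homeomorphism between $\zeta\in[-1,1]^d$ and $y\in[\frac12-\delta,\frac12+\delta]^d$, for some $\delta>0$ depending only on $d$. Pull the given family back by this homeomorphism and apply part (i). □

In particular, let $\gamma:(0,1]\to[\frac12-\delta,\frac12+\delta]^d$ be any continuous function, and take its graph as the closed family. We obtain a $C^\infty$ problem satisfying (A1)–(A3) whose barrier function has exactly one global minimizer $x(s)$ for each $s\in(0,1]$. These minimizers form a central path, and

$$(y_1(s),\dots,y_d(s))=\gamma(s).$$

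The multipliers may thus oscillate without a limit, or be nowhere differentiable in $s$. If they have no limit, then Theorem 2 (iii) shows that further stationary points lie near $x^*$ for every small $s$.
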